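# Composite quantile regression for massive datasets with rounded responses: how many blocks are needed?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Divide-and-conquer composite quantile regression (DC-CQR) splits $N$ observations into $K$ blocks of size $n$ and averages the block estimates. Existing theory limits $K$ from above. We show that rounding the response to a grid of width $\delta$ also limits $K$ from below, and we find the limit. We assume bounded covariates, fixed quantile levels, and i.i.d. errors whose density is positive and Lipschitz near the corresponding quantiles. Let $\delta\to0$, $m=N\delta^2\to\infty$ and $K\log^3n=o(n)$. We ask when DC-CQR has, uniformly in the parameters, the limit law of CQR on the entire unrounded dataset. With $K=1$ it never does. For blocks with a common covariate distribution, the exact threshold is $K\sim m\log m/(4\pi^2\lambda)$ when the covariates are integers, where $\lambda$ is a lattice constant. If $r\ge1$ covariates have a bounded density and the others are integers, the necessary and sufficient condition is $K/m^{(r+2)/(r+1)}\to\infty$. Over all bounded nondegenerate designs, rounding is negligible if and only if $K/m^2\to\infty$. For integer covariates, normal or Student errors, and symmetric levels and tie-breaking, we also prove efficiency with far more blocks, which allows any $\delta=o(1/\log N)$.

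*Keywords:* Massive dataset; Divide and conquer; Composite quantile regression; Rounded data; Bias expansion.

## 1. Introduction

A dataset that is too large for one computer is often split into blocks, whose separate estimates are then averaged (Lin and Xi, 2011; Chen and Xie, 2014). Jiang et al. (2018) applied this scheme to the composite quantile regression (CQR) of Zou and Yuan (2008). They obtained the limit law of the whole-data estimator when $K$ is somewhat smaller than $\sqrt n$. For a single quantile level, Volgushev et al. (2019) showed that $K=o(n)$ is necessary and, up to logarithms, sufficient. Chen et al. (2019) and Tan et al. (2022) relaxed this restriction by using several rounds. In all of this work the response has a density, and $K=1$ is the benchmark.

Responses in massive datasets are usually rounded, and the rounding unit can be far larger than the standard error. The application of Jiang et al. (2018) is an instance. Flight delays are recorded in whole minutes, two of the four covariates are binary, and each block holds about 510,000 flights. Those authors suggest that the block size may be chosen for computational convenience. We ask whether this remains true after rounding.

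It does not. A large block produces an estimate that sticks to the grid, and averaging such estimates preserves their common error. In a small block, sampling noise moves the estimate across many grid cells, and the rounding error averages out. Dividing the data can therefore recover an efficiency that the whole-data estimator has lost.

Parts of this mechanism are familiar. Noise added before a quantizer is known as dither (Schuchman, 1964), and Janson (2006) gave exact Fourier formulas for the moments of a rounded scalar variable. Those formulas apply to a sample quantile, which commutes with rounding. A regression estimator with several levels or general covariates does not commute with rounding. Averaging is also known to smooth hard thresholds (Bühlmann and Yu, 2002) and to improve cube-root estimators (Shi et al., 2018; Banerjee et al., 2019). Banerjee et al. (2019) showed that the pointwise gain can come with a worse maximal risk, whereas the gain found here is uniform.

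The established treatments of discrete responses change the estimator, by jittering (Machado and Santos Silva, 2005) or by mid-quantiles (Ma et al., 2011; Geraci and Farcomeni, 2022). The bias analyses of Volgushev et al. (2019) and Franguridi et al. (2020) require the observed response to have a density. To our knowledge, the number of blocks needed under rounding has not been studied.

Under the conditions of Section 2.2, we obtain three results.

(1) For $n\delta^2\le\log n$, we expand the mean of a block estimator with error $O(n^{-1}\log^{3/2}n)$. The expansion holds for every bounded nondegenerate design and every choice among tied solutions.

(2) Within the range $K\log^3n=o(n)$, we find necessary and sufficient lower limits on $K$ for integer designs, for designs with continuous covariates, and for the worst design.

(3) For integer designs and a class of symmetric errors, with symmetric levels and tie-breaking, we show that block sizes satisfying $\log N\ll n\ll1/(\delta^2\log N)$ are efficient.

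Section 2 studies one block, Section 3 the number of blocks, and Section 4 symmetric errors. Section 5 concludes, and the Appendix contains the proofs.

## 2. Composite quantile regression with rounded responses

### *2.1. The model and the DC-CQR method*

For $k=1,\dots,K$ and $i=1,\dots,n$, let

$$y^*_{k,i}=\mathbf x_{k,i}^\top\beta_0+\varepsilon_{k,i},\qquad y_{k,i}=\delta\lfloor y^*_{k,i}/\delta+1/2\rfloor .$$

The covariates $\mathbf x_{k,i}\in\mathbb R^p$ are nonrandom, and the errors are i.i.d. with distribution function $F$. We observe $y_{k,i}$ but not $y^*_{k,i}$.

Fix $0<\tau_1<\dots<\tau_Q<1$ and put $\rho_\tau(t)=t\{\tau-I(t<0)\}$. Write $d=Q+p$, $\theta=(b_1,\dots,b_Q,\beta)$ and $z_q(\mathbf x)=(e_q,\mathbf x)\in\mathbb R^d$, where $e_q$ is the $q$th unit vector. Let $\Pi\theta=\beta$. The method of Jiang et al. (2018) has two steps, neither of which uses $\delta$.

Step 2.1: In block $k$, take any measurable minimizer $\hat\theta_k$ of $\sum_{i,q}\rho_{\tau_q}\{y_{k,i}-z_q(\mathbf x_{k,i})^\top\theta\}$, and set $\hat\beta_k=\Pi\hat\theta_k$.

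Step 2.2: With $\mathbf X_k$ the design matrix of block $k$, set

$$\hat\beta=\sum_{k=1}^KW_k\hat\beta_k,\qquad W_k=\Big(\sum_{l=1}^K\mathbf X_l^\top\mathbf X_l\Big)^{-1}\mathbf X_k^\top\mathbf X_k .$$

### *2.2. Conditions*

Fix $f_1,\dots,f_Q>0$ and a large constant $A$. Let $\mathcal D$ be the set of distributions $\nu$ on $\{\|\mathbf x\|\le A\}$ with covariance matrix $\Sigma_\nu\succeq A^{-1}I$.

**C1.** The empirical covariate distribution $\nu_k$ of every block belongs to $\mathcal D$.

**C2.** $\|\beta_0\|\le A$. There are points $b_{\tau_q}$, more than $2/A$ apart, with $F(b_{\tau_q})=\tau_q$. On $|t-b_{\tau_q}|\le1/A$, $F$ has a density satisfying $|f(t)-f_q|\le A|t-b_{\tau_q}|$.

Let $\mathcal P$ be the set of pairs $(\beta_0,F)$ satisfying C2, and put $\theta_0=(b_{\tau_1},\dots,b_{\tau_Q},\beta_0)$. We take $A$ so large that every increasing vector of quantiles with gaps above $2/A$ occurs in $\mathcal P$. The positive constants $c,C$ depend only on $p$, $A$, the $\tau_q$ and the $f_q$. In statements about one fixed distribution they may depend on it too.

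For $\nu\in\mathcal D$, with $\Omega_{qq'}=\min(\tau_q,\tau_{q'})-\tau_q\tau_{q'}$, define

$$H=\sum_qf_qE_\nu z_qz_q^\top,\qquad \Gamma=\sum_{q,q'}\Omega_{qq'}E_\nu z_qz_{q'}^\top,\qquad V=H^{-1}\Gamma H^{-1}.$$

These matrices have eigenvalues in $[c,C]$. Put $f_+=\sum_qf_q$ and $R_1=f_+^{-2}\sum_{q,q'}\Omega_{qq'}$. Block inversion gives $\Pi H^{-1}\Pi^\top=(f_+\Sigma_\nu)^{-1}$ and $\Pi V\Pi^\top=R_1\Sigma_\nu^{-1}$.

### *2.3. Bias of a block estimator*

The behaviour of a block is governed by $\kappa=\delta\sqrt n$. When $\kappa$ is large, small slopes are estimated as exactly zero.

**Theorem 2.1.** Assume C1 and C2, with $\delta$ small enough. Suppose that there are $b_q^*\in\delta\mathbb Z$ with $|b_{\tau_q}+\mathbf x_{k,i}^\top\beta_0-b_q^*|\le\delta/4$ for all $i$ and $q$. Then $P(\hat\beta_k\ne0)\le Ce^{-c\kappa^2}$.

To describe smaller blocks, let $s(t)=\{t\}(1-\{t\})/2$, where $\{t\}$ is the fractional part of $t$. On $\mathbb R^d$ define

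$$S(t)=\sum_qf_qE_\nu s(z_q^\top t),\qquad U(\vartheta)=\min_t\Big[\tfrac12(t-\vartheta)^\top H(t-\vartheta)+S(t)\Big],$$

and let $T(\vartheta)$ be a minimizer. Since $0\le U\le S\le f_+/8$, we have $\|T(\vartheta)-\vartheta\|\le C$.

The function $t^2/2+s(t)$ is the linear interpolant of $t^2/2$ at the integers. Hence $\Phi(t)=t^\top Ht/2+S(t)$ is convex, and $U(\vartheta)=\vartheta^\top H\vartheta/2-\Phi^*(H\vartheta)$, where $\Phi^*$ is the convex conjugate. It follows that, almost everywhere, $T$ is unique and $\nabla U(\vartheta)=H\{\vartheta-T(\vartheta)\}$. The map $T$ plays the part of rounding in the parameter space.

With $Z\sim\mathcal N(0,V)$, put

$$\begin{aligned}B_\nu(\vartheta,\kappa)&=\Pi\,E\{T(\vartheta+Z/\kappa)-\vartheta\}=-\Pi H^{-1}\nabla_\vartheta EU(\vartheta+Z/\kappa)\\&=-\kappa\,\Pi H^{-1}V^{-1}E\{Z\,U(\vartheta+Z/\kappa)\}.\end{aligned}\tag{2.1}$$

The last equality is Gaussian integration by parts.

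No moments of $F$ are assumed, so we work with $\tilde u_k=(\hat\theta_k-\theta_0)I(\|\hat\theta_k-\theta_0\|\le1)$. The score of the unrounded block is $\Xi_k=\sum_{i,q}z_q(\mathbf x_{k,i})\{\tau_q-I(\varepsilon_{k,i}\le b_{\tau_q})\}$. Write $H_k$ for $H$ at $\nu_k$.

**Theorem 2.2.** Assume C1 and C2, with $n$ large enough and $\kappa^2\le\log n$. Then $P(\|\hat\theta_k-\theta_0\|>1)\le e^{-cn}$, and

$$\big\|E\Pi\tilde u_k-\delta B_{\nu_k}(\theta_0/\delta,\kappa)\big\|\le Cn^{-1}\log^{3/2}n,\tag{2.2}$$

$$E\|\tilde u_k-H_k^{-1}\Xi_k/n\|^2\le C\big(\delta^2+n^{-3/2}\log^{1/2}n\big).\tag{2.3}$$

The same bounds hold for unrounded responses, with the terms in $\delta$ deleted.

We say that $\nu\in\mathcal D$ has *type $r$* if its first $p-r$ coordinates are integer valued and its last $r$ coordinates have a bounded conditional density given the others.

For type 0, the function $\Pi\{T(\vartheta)-\vartheta\}$ is $\mathbb Z^d$-periodic. Let $c_j$, $j\in\mathbb Z^d$, be its Fourier coefficients, and define

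$$\lambda=\min\{j^\top Vj:\ c_j\ne0\}.\tag{2.4}$$

**Theorem 2.3.** Let $0<\kappa\le1$ and $B_\nu^*(\kappa)=\sup_\vartheta\|B_\nu(\vartheta,\kappa)\|$.

(i) $B^*_\nu(\kappa)\le C\kappa$, uniformly over $\nu\in\mathcal D$.

(ii) If $\nu$ has type 0, then $0<\lambda<\infty$ and $ce^{-2\pi^2\lambda/\kappa^2}\le B_\nu^*(\kappa)\le Ce^{-2\pi^2\lambda/\kappa^2}$.

(iii) Suppose that $\nu$ has type $r\ge1$. Let $\gamma$ denote the last $r$ coordinates of $\vartheta$, $\phi$ the density of the last $r$ coordinates of $Z$, and $J$ the last $r$ columns of $(f_+\Sigma_\nu)^{-1}$. There is $a_\nu\in(0,\infty)$ such that, uniformly in $\vartheta$ as $\kappa\to0$,

$$B_\nu(\vartheta,\kappa)=\kappa^{r+1}\{a_\nu J\,\nabla\phi(\kappa\gamma)+o(1)\}.$$

**Remark 2.1.** Let $Q=1$, and let $x$ take the values 0 and 1 with probabilities $\pi_0$ and $\pi_1$. Then $T$ rounds $b$ and $b+\beta$ to the nearest integers. The nonzero Fourier coefficients are at $(l,0)$ and $(l,l)$ with $l\neq0$, so $\lambda=R_1/\max(\pi_0,\pi_1)$. In this case (2.1) reduces to the scalar formula of Janson (2006), applied to two normal variables.

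## 3. The number of blocks

Throughout this section,

$$\delta\to0,\qquad m=N\delta^2\to\infty,\qquad K\log^3n=o(n).\tag{3.1}$$

The second condition says that the grid is coarser than the standard error. The third is the usual upper limit on $K$, up to logarithms. Note that $\kappa^2=m/K$.

### *3.1. Blocks with a common covariate distribution*

**C3.** There is $\nu\in\mathcal D$ such that, for every $k$, the first and second moments of $\nu_k$ and $\nu$ differ by at most $A(\log n/n)^{1/2}$. The same bound holds for their characteristic functions on the ball of radius $n^2$.

If the covariates are sampled independently from a bounded nondegenerate $\nu$ and $K\le n$, then C1 and C3 hold for large $A$ with probability tending to one. This follows from Hoeffding's inequality on a grid of mesh $1/n$.

We call DC-CQR *efficient* if, along every sequence $(\beta_0,F)$ in $\mathcal P$,

$$\sqrt N(\hat\beta-\beta_0)\xrightarrow{L}\mathcal N(0,R_1\Sigma_\nu^{-1}).\tag{3.2}$$

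This is the limit law of CQR computed from all $N$ unrounded responses.

**Theorem 3.1.** Assume C1–C3 with a fixed $\nu$, and (3.1).

(i) If $\nu$ has type 0, then DC-CQR is efficient if and only if

$$4\pi^2\lambda\,K/m-\log m\to+\infty .$$

(ii) If $\nu$ has type $r\ge1$, then DC-CQR is efficient if and only if

$$K/m^{(r+2)/(r+1)}\to\infty .$$

**Remark 3.1.** The choice $K=1$ fails both conditions. For $\delta=N^{-\alpha}$ with $\alpha<1/2$, an efficient $K$ satisfying (3.1) exists when $\alpha>1/4$ in case (i), and when $\alpha>(r+3)/(4r+8)$ in case (ii).

**Remark 3.2.** Necessity refers to uniform validity over $\mathcal P$. In case (i) the leading bias is periodic in $\beta_0$ with period $\delta$, so large slopes give no protection. In case (ii) with $\kappa\to0$, the bias is largest when the coefficients of the continuous covariates are of order $n^{-1/2}$. Such coefficients are of the order of $\sqrt K$ standard errors from zero.

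### *3.2. Arbitrary blocks*

We now drop C3, so the blocks may have different covariate distributions. Let $\hat\beta^*$ be the DC-CQR estimator computed from the unrounded responses with the same blocks.

**Theorem 3.2.** Assume C1, C2 and (3.1). If $K/m^2\to\infty$, then $\sqrt N(\hat\beta-\hat\beta^*)\to0$ in probability along every sequence in $\mathcal P$. Conversely, let $p=1$ and let $A$ be large enough. If $K/m^2\not\to\infty$, this conclusion fails for some sequence of designs satisfying C1.

The unfavourable design in the proof is a binary covariate perturbed by uniform noise of width $\kappa$. A nearly integer covariate can thus require many more blocks than either an integer covariate or one with a fixed bounded density.

## 4. Symmetric errors and coarse grids

The upper limit in (3.1) serves to control the remainder in (2.2). Under symmetry, a direct argument allows many more blocks.

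**Theorem 4.1.** Assume C1 with integer covariates. Suppose that the first two moments of $\nu_k$ converge, uniformly in $k$, to those of some $\nu\in\mathcal D$. Let the errors have the fixed distribution of $\mu+\sigma Z_0$, where $Z_0$ is standard normal and independent of $\sigma>0$, and $E\exp(t/\sigma^2)<\infty$ for some $t>0$. Let $\tau_{Q+1-q}=1-\tau_q$, and take $\hat\theta_k$ to be the centroid of the set of minimizers. If

$$n/\log N\to\infty\qquad\text{and}\qquad n\delta^2\log N\to0,$$

then (3.2) holds for every sequence $\beta_0$.

**Remark 4.1.** The class includes the normal, Student and Cauchy distributions. Whenever $\delta=o(1/\log N)$, the choice $n\asymp1/\delta$ meets both conditions. For comparison, uniform jittering replaces the response distribution function by a linear interpolant, whose error is generally of order $\delta^2$. Theorem 4.1 covers grids for which every fixed power of $\delta$ exceeds $N^{-1/2}$.

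## 5. Conclusion

With rounded responses, the block size of DC-CQR acts as a smoothing parameter. The blocks must be small enough for sampling noise to hide the grid, and the required size depends on the arithmetic structure of the covariates.

We have treated equally spaced grids, equal block sizes, and fixed $p$ and $Q$. The logarithmic transformation in the airline example gives an unequally spaced grid, which our theorems do not cover. The proofs rely on convexity, so they also leave open weighted CQR with negative weights.

## Appendix

Until the proof of Theorem 2.3 we consider one block, drop the index $k$, and take $\nu=\nu_k$. Write $z_{iq}=z_q(\mathbf x_i)$ and $\hat u=\hat\theta-\theta_0$, and define

$$L(u)=\sum_{i,q}\big[\rho_{\tau_q}\{y_i-z_{iq}^\top(\theta_0+u)\}-\rho_{\tau_q}(y_i-z_{iq}^\top\theta_0)\big],\qquad M(u)=EL(u).$$

The contribution of observation $i$ to $L$ has the subgradient $g_i(u)=\sum_qz_{iq}[I\{y_i\le z_{iq}^\top(\theta_0+u)\}-\tau_q]$.

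We use two published tools. The first is the maximal inequality for Vapnik–Chervonenkis classes, here half-spaces (Pollard, 1990, Sections 4 and 7). For independent pairs $(I_i,y_i)$ with $I_i\in\{0,1\}$, it gives

$$E\sup_u\Big\|\sum_i\{I_ig_i(u)-EI_ig_i(u)\}\Big\|^2\le C\sum_iEI_i.\tag{A.1}$$

The second is the coupling of Zaitsev (1987), in the form (1.1) of Berthet and Mason (2006). A sum $\xi$ of independent centred vectors in $\mathbb R^d$, each of norm at most $C$, can be coupled with a centred Gaussian vector $G'$ of the same covariance so that, for any given $t>0$,

$$P(\|\xi-G'\|>t)\le Ce^{-ct}.\tag{A.2}$$

Let $\Lambda_0$ be the Lipschitz constant of $L-M$. By (A.1) and the bounded differences inequality, applied to the supremum in (A.1),

$$E\Lambda_0^2\le Cn,\qquad P(\Lambda_0>C\sqrt n+t)\le e^{-ct^2/n}.\tag{A.3}$$

**Lemma A.1.** Let $\delta$ be small, and put

$$M_0(u)=\tfrac n2u^\top Hu+n\delta^2\big[S\{(\theta_0+u)/\delta\}-S(\theta_0/\delta)\big].$$

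Then $\|\nabla(M-M_0)(u)\|\le Cn(\|u\|+\delta)^2$ for almost every $u$ with $\|u\|\le c$. If $\Lambda_0\le cn$, every minimizer satisfies $\|\hat u\|\le C(\delta+\Lambda_0/n)\le1$. Consequently, for large $n$,

$$P(\|\hat u\|>1)\le e^{-cn},\qquad E\|\tilde u\|^2\le C(\delta^2+1/n).$$

**Proof.** For $t\notin\delta\mathbb Z$, the event $y_i\le t$ is the event $y_i^*<\delta(\lfloor t/\delta\rfloor+1/2)=t+\delta s'(t/\delta)$. Hence, almost everywhere near zero,

$$\nabla M(u)=\sum_{i,q}z_{iq}\Big[F\big(b_{\tau_q}+z_{iq}^\top u+\delta s'\{z_{iq}^\top(\theta_0+u)/\delta\}\big)-\tau_q\Big].$$

The first assertion follows from C2 and $|s'|\le1/2$. It implies

$$L(u)\ge cn\|u\|^2-Cn\delta^2-\Lambda_0\|u\|\qquad(\|u\|\le c).$$

Thus $L>0$ on the sphere of radius $C(\delta+\Lambda_0/n)$. Since $L$ is convex and $L(0)=0$, all minimizers lie inside this sphere. The last two bounds follow from (A.3). ∎

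**Lemma A.2.** Let $\psi$ be convex and $\ell$-Lipschitz on $\mathbb R^d$, and let $g\in\partial\psi(v)$. For $h>0$ put

$$D_h\psi(v)=\sum_{j=1}^d\{\psi(v+he_j)+\psi(v-he_j)-2\psi(v)\}.$$

(a) If $\|w\|\le h/\sqrt d$, then $0\le\psi(v+w)-\psi(v)-g^\top w\le D_h\psi(v)$.

(b) If $\|w\|\le h/(2\sqrt d)$ and $g'\in\partial\psi(v+w)$, then $\|g'-g\|\le2\sqrt d\,D_h\psi(v)/h$.

(c) If $G\sim\mathcal N(0,n\Gamma)$, then $E\{(1+\|G\|^2/n)D_h\psi(G)\}\le C\ell h^2/\sqrt n$.

**Proof.** The function of $w$ in (a) is convex and nonnegative, and its values at the points $\pm he_j$ add up to $D_h\psi(v)$. The convex hull of these points contains the ball of radius $h/\sqrt d$. This proves (a).

The same function has the subgradient $g'-g$ at $w$. Move from $w$ a distance $h/(2\sqrt d)$ in that direction and apply (a). This proves (b).

For (c), let $\varpi(v)$ be $1+\|v\|^2/n$ times the density of $G$. The second derivative of $w\mapsto\int\psi(v+w)\varpi(v)dv$ in the direction $e_j$ is $-\int\partial_j\psi(v+w)\,\partial_j\varpi(v)\,dv$. Its absolute value is at most $\ell\int|\partial_j\varpi|\le C\ell/\sqrt n$. ∎

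**Proof of Theorem 2.1.** The expected check loss of $y_i$ at level $\tau_q$, as a function of the fitted value, has right derivative at $b_q^*$ equal to

$$F(b_q^*+\delta/2-\mathbf x_i^\top\beta_0)-\tau_q\ge F(b_{\tau_q}+\delta/4)-\tau_q\ge c\delta .$$

In the same way, its left derivative is at most $-c\delta$. Put $u^*=(b_1^*,\dots,b_Q^*,0)-\theta_0$. Convexity and C1 give, for all $u$,

$$M(u)-M(u^*)\ge c\delta\sum_{i,q}|z_{iq}^\top(u-u^*)|\ge cn\delta\|u-u^*\|.$$

So $u^*$ is the unique minimizer of $L$ when $\Lambda_0<cn\delta$. By (A.3), $P(\hat u\ne u^*)\le Ce^{-c\kappa^2}$. ∎

**Proof of Theorem 2.2.** The first assertion is in Lemma A.1. Put $\eta=(\log n/n)^{1/2}$, so that $\delta\le\eta$, and let $\mathcal B=\{\|u\|\le C_0\eta\}$. For large $C_0$, Lemma A.1 and (A.3) show that $\hat u$ is interior to $\mathcal B$ with probability at least $1-n^{-3}$.

*Step 1: near and far observations.* Observations far from the fit enter $L$ linearly, a fact that Portnoy and Koenker (1997) used for computation. We choose them so that their scores remain centred after conditioning.

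Write $\varepsilon_i=F^{-1}(\omega_i)$ with independent uniform $\omega_i$, and set $\tau_0=0$ and $\tau_{Q+1}=1$. Let $a=C_1\eta$. Call $i$ *near* if $\omega_i$ is within $a(\tau_{q+1}-\tau_q)/2$ of an endpoint of the interval $(\tau_q,\tau_{q+1}]$ containing it. Call it *far* otherwise. Being near has probability $a$ and is independent of which interval contains $\omega_i$. It is therefore independent of

$$\xi_i=\sum_qz_{iq}\{\tau_q-I(\omega_i\le\tau_q)\}.$$

For large $C_1$, every far $i$ satisfies $|\varepsilon_i-b_{\tau_q}|>|z_{iq}^\top u|+\delta/2$ for all $q$ and all $u\in\mathcal B$. Hence

$$L(u)=L_1(u)-\xi^\top u\qquad(u\in\mathcal B),\tag{A.4}$$

where $L_1$ is the contribution of the near observations and $\xi=\sum_{i\text{ far}}\xi_i$.

Let $\mathcal G$ be generated by the set of near indices and their errors, and let $n_1$ be the number of these indices. Given $\mathcal G$, the vector $\xi$ is a sum of independent, bounded, centred vectors. Its covariance is within $Cn_1$ of $n\Gamma$. In particular $EL_1=M$ on $\mathcal B$. By (A.1), the centred process $\Delta=L_1-M$ has a $\mathcal G$-measurable Lipschitz constant $\Lambda$ on $\mathcal B$ with $E\Lambda^2\le Cn\eta$.

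*Step 2: proof of (2.3).* By (A.4) and Lemma A.1, the function $L(u)-\frac n2u^\top Hu+\Xi^\top u$ is Lipschitz on $\mathcal B$ with constant at most

$$\Lambda+\Big\|\sum_{i\text{ near}}\xi_i\Big\|+Cn\delta+Cn\eta^2 .$$

At an interior minimizer, this constant bounds $\|nH\hat u-\Xi\|$. Its second moment is at most $C(n\eta+n^2\delta^2)$. When $\hat u$ is not interior to $\mathcal B$, both $\tilde u$ and $\Xi/n$ are still bounded. This proves (2.3).

*Step 3: Gaussian replacement.* Let

$$\psi(v)=\max_{u\in\mathcal B}\{v^\top u-L_1(u)\},$$

and define $\psi_M$ and $\psi_0$ in the same way from $M$ and $M_0$. These functions are convex and $C_0\eta$-Lipschitz, and every maximizer is a subgradient. By (A.4), $\hat u\in\partial\psi(\xi)$ whenever $\hat u\in\mathcal B$.

Apply (A.2) conditionally on $\mathcal G$, with $t=C\log n$. The conditional law of $G'$ is within total variation distance $Cn_1/n$ of $\mathcal N(0,n\Gamma)$. This follows from Pinsker's inequality if $n_1\le cn$, and is trivial otherwise. A further maximal coupling gives $G\sim\mathcal N(0,n\Gamma)$, independent of $\mathcal G$, such that

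$$P(\|\xi-G\|>C\log n)\le C\eta .$$

Now use Lemma A.2(b) and (c), conditionally on $\mathcal G$, with $h$ a multiple of $\log n$:

$$E\|\tilde u-\nabla\psi(G)\|\le C\eta\,n^{-1/2}\log n+C\eta^2+Cn^{-3}.\tag{A.5}$$

The last two terms account for failure of the coupling and for the event $\hat u\notin\mathcal B$.

*Step 4: removing $\Delta$.* Fix $v$. Let $u_v$ be a nonrandom maximizer in $\psi_M(v)$, and let $u$ be a maximizer in $\psi(v)$. Clearly $\psi(v)\ge\psi_M(v)-\Delta(u_v)$. Choose $w$ with $\|w\|=\Lambda$ and $w^\top(u-u_v)=\Lambda\|u-u_v\|$. Then

$$\begin{aligned}\psi(v)&\le v^\top u-M(u)+w^\top(u-u_v)-\Delta(u_v)\\&\le\psi_M(v+w)-w^\top u_v-\Delta(u_v)\\&\le\psi_M(v)+D_{\sqrt d\Lambda}\psi_M(v)-\Delta(u_v),\end{aligned}$$

by Lemma A.2(a). Since $E\Delta(u_v)=0$,

$$0\le E\psi(v)-\psi_M(v)\le ED_{\sqrt d\Lambda}\psi_M(v).$$

For a Lipschitz function $\psi$ independent of $G$, integration by parts gives

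$$E\nabla\psi(G)=E\{(n\Gamma)^{-1}G\,\psi(G)\}.\tag{A.6}$$

Also $\|(n\Gamma)^{-1}G\|\le Cn^{-1/2}(1+\|G\|^2/n)$. Lemma A.2(c) and Fubini's theorem therefore yield

$$\|E\nabla\psi(G)-E\nabla\psi_M(G)\|\le C\eta\,E\Lambda^2/n\le C\eta^2.\tag{A.7}$$

*Step 5: identifying the mean.* By Lemma A.1, $|\psi_M-\psi_0|\le\sup_{\mathcal B}|M-M_0|\le Cn\eta^3$. So (A.6) gives

$$\|E\nabla\psi_M(G)-E\nabla\psi_0(G)\|\le C\sqrt n\,\eta^3.\tag{A.8}$$

Put $Z=H^{-1}G/\sqrt n\sim\mathcal N(0,V)$. Completing the square shows that the unconstrained maximizer of $G^\top u-M_0(u)$ is

$$u^\circ=\delta\,T(\theta_0/\delta+Z/\kappa)-\theta_0 .$$

We have $\|u^\circ-Z/\sqrt n\|\le C\delta$. For large $C_0$, it follows that $u^\circ$ lies in $\mathcal B$, and hence equals $\nabla\psi_0(G)$, with probability at least $1-n^{-6}$. By the Cauchy–Schwarz inequality, $\|E\nabla\psi_0(G)-Eu^\circ\|\le Cn^{-3}$.

Finally, $E\Pi u^\circ=\delta B_\nu(\theta_0/\delta,\kappa)$. Adding (A.5), (A.7) and (A.8) proves (2.2). For unrounded responses the proof is the same, with $M_0(u)=\frac n2u^\top Hu$ and $u^\circ=Z/\sqrt n$. ∎

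**Proof of Theorem 2.3.** Part (i) follows from (2.1) and the boundedness of $U$.

For the other parts, note that $t^2/2+s(t)\ge|t|/2$, so that $\Phi(t)\ge c\|t\|$. Hence

$$T(\vartheta)=0\quad\text{and}\quad S(\vartheta)>U(\vartheta)\qquad\text{for all small }\vartheta\ne0.\tag{A.9}$$

(ii) The bounded periodic function $\Pi(T-\mathrm{id})=-\Pi H^{-1}\nabla U$ has mean zero. By (A.9) it does not vanish almost everywhere. Thus $0<\lambda<\infty$. Moreover,

$$B_\nu(\vartheta,\kappa)=\sum_jc_j\exp\big(2\pi\mathrm i\,j^\top\vartheta-2\pi^2j^\top Vj/\kappa^2\big).$$

For $\kappa\le1$, the terms have total norm at most $e^{-2\pi^2\lambda/\kappa^2}\sum_j\|c_j\|e^{-2\pi^2(j^\top Vj-\lambda)}$, which gives the upper bound. The supremum of a periodic function is at least the norm of each Fourier coefficient, which gives the lower bound.

(iii) Write $\vartheta=(\alpha,\gamma)$ with $\alpha\in\mathbb R^{d-r}$. Both $S$ and $U$ are $\mathbb Z^{d-r}$-periodic in $\alpha$. Since $\int_0^1s=1/12$,

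$$\chi(\gamma):=\frac{f_+}{12}-\int_{[0,1]^{d-r}}U(\alpha,\gamma)\,d\alpha=\int_{[0,1]^{d-r}}(S-U)(\alpha,\gamma)\,d\alpha\ \ge0.\tag{A.10}$$

Put $a_\nu=\int\chi$. By (A.9), $a_\nu>0$. We next show that $a_\nu<\infty$.

Let $t=(t_\alpha,t_\gamma)$ with $\|t_\gamma\|\ge1$. Given the integer covariates, $z_q^\top t$ has a density bounded by $C/\|t_\gamma\|$ and supported in an interval of length $C\|t_\gamma\|$. So it lies within $\epsilon$ of an integer with probability at most $C\epsilon$. Since $s'$ is bounded and has slope $-1$ between integers,

$$\nabla S(t)=\sum_qf_qE_\nu\{z_qs'(z_q^\top t)\}$$

exists and is Lipschitz on $\{\|t_\gamma\|\ge1\}$.

Suppose that $\|\gamma\|\ge C_2$, a large constant. Then the segment from $t=T(\vartheta)$ to $\vartheta$ lies in this region, and the first-order condition reads

$$\vartheta=\Theta(t):=t+H^{-1}\nabla S(t).$$

Consequently $S(\vartheta)-U(\vartheta)\le S(\vartheta)-S(t)\le C\|\nabla S(t)\|^2$. The map $\Theta$ is Lipschitz and $\Theta\circ T=\mathrm{id}$. So for a Borel subset $\mathcal E$ of the region, $|T^{-1}(\mathcal E)|\le|\Theta(\mathcal E)|\le C|\mathcal E|$, where $|\cdot|$ is Lebesgue measure. Using also $\|T-\mathrm{id}\|\le C$ and periodicity, we get

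$$\int_{\|\gamma\|\ge C_2}\chi(\gamma)\,d\gamma\le C\int_{[0,1]^{d-r}\times\mathbb R^r}\|\nabla S(t)\|^2dt .\tag{A.11}$$

Split $\nabla S$ into finitely many terms, according to $q$ and the value of the integer covariates. For one such term, let $g\in L^2(\mathbb R^r)$ be $z_q$ times the conditional density of the continuous covariates. We have

$$s(t)=\frac1{12}-\sum_{l\ne0}\frac{e^{2\pi\mathrm ilt}}{4\pi^2l^2},\qquad s'(t)=\sum_{l\ne0}\frac{e^{2\pi\mathrm ilt}}{2\pi\mathrm il}.\tag{A.12}$$

Apply Parseval's identity in the $q$th intercept and Plancherel's identity in $t_\gamma$. The squared $L^2$ norm of the term is then at most $C\sum_{l\ne0}|l|^{-2-r}\|g\|_2^2$. So (A.11) is finite. Since $\chi$ is bounded, $a_\nu<\infty$.

Now write $U=f_+/12-\chi+\tilde U$, where $\tilde U$ is bounded and has mean zero in $\alpha$ for each $\gamma$. Decompose $Z=Z_1+Z_2$ into independent Gaussian vectors. Here $Z_1$ has covariance $cI$ in the $\alpha$ coordinates and vanishes in the others, while $Z_2$ is nondegenerate. A Fourier expansion in $\alpha$ gives

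$$\sup_\vartheta|E\tilde U(\vartheta+Z_1/\kappa)|\le Ce^{-c/\kappa^2}.$$

Integration by parts in $Z_2$ gives the same bound for $\nabla_\vartheta E\tilde U(\vartheta+Z/\kappa)$. By (2.1),

$$B_\nu(\vartheta,\kappa)=\kappa^{r+1}J\int\chi(v)\,\nabla\phi(\kappa\gamma-\kappa v)\,dv+O(e^{-c/\kappa^2}).$$

The function $\nabla\phi$ is bounded and uniformly continuous, so dominated convergence completes the proof. ∎

**Proof of Theorem 3.1.** By C1, $\|W_k\|\le C/K$ and $\sum_kW_k=I$. By Lemma A.1, $\hat\beta-\beta_0=\sum_kW_k\Pi\tilde u_k$ with probability at least $1-Ke^{-cn}$.

Suppose first that $\kappa$ is bounded. Apply (2.2) to the means of the summands, and (2.3) to their independent centred remainders. Since $\sqrt N\,n^{-1}\log^{3/2}n\to0$,

$$\sqrt N(\hat\beta-\beta_0)=Z_N+\sqrt m\sum_kW_kB_{\nu_k}(\theta_0/\delta,\kappa)+O_p(\kappa)+o_p(1),\tag{A.13}$$

where $Z_N=\sqrt N\sum_kW_k\Pi H_k^{-1}\Xi_k/n$. This expansion does not use C3. When the first two moments of the $\nu_k$ converge uniformly to those of $\nu$, Lindeberg's theorem gives $Z_N\xrightarrow{L}\mathcal N(0,R_1\Sigma_\nu^{-1})$.

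We next replace $\nu_k$ by $\nu$. Truncate the series for $s$ in (A.12) at $|l|\le\sqrt n$. By C3, $|S_{\nu_k}(t)-S_\nu(t)|\le C\eta$ for $\|\Pi t\|\le n^{5/4}$. The matrices $H$ and $V$ also change by $O(\eta)$. Since $\|T-\mathrm{id}\|\le C$, it follows that $|U_{\nu_k}-U_\nu|\le C\eta$ on $\|\Pi\vartheta\|\le n^{5/4}-C$.

By (3.1), eventually $\|\beta_0/\delta\|\le An$ and $1/\kappa\le\sqrt n$. So $\theta_0/\delta+Z/\kappa$ lies in this set unless $\|Z\|>\sqrt n$. The last form in (2.1) now gives $\|B_{\nu_k}-B_\nu\|\le C\kappa\eta$ at $\theta_0/\delta$, uniformly over $\nu\in\mathcal D$. As $\sqrt m\,\kappa\eta=\sqrt K\kappa^2\eta\to0$,

$$\sqrt N(\hat\beta-\beta_0)=Z_N+\sqrt m\,B_\nu(\theta_0/\delta,\kappa)+O_p(\kappa)+o_p(1).\tag{A.14}$$

*Sufficiency.* Either stated condition forces $\kappa^2=m/K\to0$. When $\kappa\to0$, Theorem 2.3 shows that the condition is equivalent to $\sqrt m\,B_\nu^*(\kappa)\to0$. So (A.14) gives (3.2).

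*Necessity.* Suppose that the condition fails. Pass to a subsequence on which its left side is bounded above and $\kappa\to\kappa_0\in[0,\infty]$. The function $B_\nu$ is periodic in each intercept coordinate, and all values of $b_{\tau_q}/\delta$ modulo one are available in $\mathcal P$.

If $\kappa_0=0$, then $\sqrt m\,B^*_\nu(\kappa)\ge c$. For type 0, the supremum defining $B_\nu^*$ is attained with $\beta_0\in[0,\delta]^p$. For type $r\ge1$, its order is attained at $\beta_0=(0,\gamma_0/\sqrt n)$ for any fixed $\gamma_0\ne0$. With these choices, the nonrandom shift in (A.14) stays away from zero, and (3.2) fails.

If $0<\kappa_0<\infty$, we use the fact that Gaussian convolution is injective on bounded functions. By (A.9), $B_\nu(\vartheta,\kappa_0)\ne0$ for some $\vartheta$. Take $\theta_0/\delta=\vartheta$, up to integer shifts of the intercepts. By continuity in $\kappa$, the shift in (A.14) diverges, while the other terms are tight.

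If $\kappa_0=\infty$, take $b_{\tau_q}\in\delta\mathbb Z$ and $\beta_0=\delta e_1/(4A)$. The proof of Theorem 2.1, Lemma A.1 and the Cauchy–Schwarz inequality give $E\|\Pi\tilde u_k+\beta_0\|\le C\delta e^{-c\kappa^2}$. Hence $\hat\beta=o_p(\delta)$, and $\sqrt N\|\hat\beta-\beta_0\|\to\infty$ in probability. ∎

**Proof of Theorem 3.2.** The unrounded case of Theorem 2.2 gives $\sqrt N(\hat\beta^*-\beta_0)=Z_N+o_p(1)$, with the same $Z_N$ as in (A.13). If $K/m^2\to\infty$, then $\kappa\to0$ and $\sqrt m\,\kappa=m/\sqrt K\to0$. The first assertion follows from (A.13) and Theorem 2.3(i).

For the converse, pass to a subsequence with $\sqrt m\,\kappa\ge c$ and $\kappa\to\kappa_0$. Let $x_0$ be Bernoulli with mean $1/2$. If $\kappa_0>0$, take $\nu$ to be the law of $x_0$. The last two cases of the preceding proof give $\sqrt N\|\hat\beta-\beta_0\|\to\infty$ in probability, whereas $Z_N$ is tight.

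If $\kappa_0=0$, let $\nu$ be the law of $x_0+\kappa\omega$, where $\omega$ is uniform on $[0,1]$ and independent of $x_0$. Random sampling supplies designs satisfying C1 and C3, with constants that do not depend on $\kappa$. By (A.14), it suffices to find parameters in $\mathcal P$ at which $|B_\nu|\ge c\kappa$.

Define $\chi_\kappa$ by (A.10), averaging over the $Q$ intercepts, and define $\chi_0$ likewise for the law of $x_0$. The function $\chi_0$ is periodic and nonnegative, and has positive mean by (A.9). For small $\kappa$,

$$|\chi_\kappa(\gamma)-\chi_0(\gamma)|\le C\kappa(1+|\gamma|),\qquad 0\le\chi_\kappa(\gamma)\le C\min\{1,(\kappa|\gamma|)^{-1}\}.$$

The first bound holds because $s$ is Lipschitz and $H$ changes by $O(\kappa)$. The second holds because the average of $s$ over an interval of length $l$ is $1/12+O(1/l)$. Both bounds pass from $S$ to $U$ because $\|T-\mathrm{id}\|\le C$.

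Let $\bar\chi(\gamma)=E\chi_\kappa(\gamma+\Pi Z/\kappa)$. By the first bound, for a small fixed $\epsilon$, the integral of $\chi_\kappa$ over $|\gamma|\le\epsilon/\kappa$ is at least $c/\kappa$. The density of $\Pi Z/\kappa$ is at least $c\kappa$ there, so $\bar\chi(0)\ge c_1>0$. By the second bound, $\bar\chi(C_3/\kappa)\le c_1/2$ for a large fixed $C_3$. Hence $|\bar\chi'(\gamma)|\ge c\kappa$ for some $\gamma\in[0,C_3/\kappa]$.

By (2.1), the average of $B_\nu$ over the intercepts equals $(f_+\Sigma_\nu)^{-1}\bar\chi'(\gamma)$. So $|B_\nu|\ge c\kappa$ for some choice of intercepts. The corresponding slope $\beta_0=\delta\gamma$ lies in $[0,C_3/\sqrt n]$ and is admissible. ∎

**Proof of Theorem 4.1.** The error density is positive and Lipschitz, so it satisfies C2 for suitable constants. The bound on $\beta_0$ was not used in Theorem 2.2. We have $\kappa\to0$ and $Ke^{-cn}\to0$. By the argument leading to (A.13), it therefore suffices to show that

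$$\|E\Pi\tilde u_k\|\le Ce^{-c/\kappa^2}+Ce^{-cn},\tag{A.15}$$

since the right side is $o(N^{-1/2})$.

Condition on the scales $\sigma_i$ of the block, and put $\bar{\mathbf x}_i=(1,\mathbf x_i)$. Let $\zeta=(\mu^w,\beta^w)$ be the weighted least squares estimator from the unrounded responses, with weights $\sigma_i^{-2}$, and let $\mathbf e$ be its residual vector. Then $\zeta$ is normal with mean $(\mu,\beta_0)$ and covariance

$$\Psi=\Big(\sum_i\sigma_i^{-2}\bar{\mathbf x}_i\bar{\mathbf x}_i^\top\Big)^{-1}.$$

The vector $\mathbf e$ is symmetric and independent of $\zeta$. Outside an event of probability $Ce^{-cn}$, the eigenvalues of $\Psi$ lie in $[c/n,C/n]$. This follows from Chernoff's bound for $\sum_i\sigma_i^{-2}$ and Hoeffding's bound for the entries of $\sum_i\min(\sigma_i^{-2},1)\bar{\mathbf x}_i\bar{\mathbf x}_i^\top$. Fix such scales.

Consider the bounded function

$$Y(\zeta,\mathbf e)=(\hat\beta_k-\beta^w)\,I(\|\hat\beta_k-\beta^w\|\le2).$$

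It is $\delta\mathbb Z^{p+1}$-periodic in $\zeta$, because the covariates are integers and the centroid is equivariant. By the symmetry of the levels, it is odd in $(\zeta,\mathbf e)$ outside the null set of rounding ties. Its mean would therefore be zero if $\zeta$ were uniform modulo $\delta\mathbb Z^{p+1}$.

The actual density of $\zeta/\delta$ on the unit torus differs from one by at most

$$\sum_{j\ne0}\exp(-2\pi^2j^\top\Psi j/\delta^2)\le Ce^{-c/\kappa^2}.$$

Averaging over the scales gives $\|EY\|\le Ce^{-c/\kappa^2}+Ce^{-cn}$.

With probability at least $1-Ce^{-cn}$, both $\|\hat\theta_k-\theta_0\|$ and $\|\beta^w-\beta_0\|$ are at most one. On this event,

$$\Pi\tilde u_k=Y+(\beta^w-\beta_0)\,I(\|\beta^w-\beta_0\|\le1).$$

All three terms are bounded, and the last has mean zero by symmetry. This proves (A.15). ∎
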